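# Learning up to capacity in non-monotonic graded-response perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a graded-response perceptron with adjustable gain is optimized over all input-output relations with $k$ monotonic pieces. The outputs are i.i.d., independent of the inputs, with $\epsilon$-entropy $R>0$. The inputs are i.i.d. subgaussian patterns with concentrated quadratic forms, and may be biased and spatially correlated. For large fixed $k$ and $N\to\infty$ couplings, the optimum is proved to be $(\ln k+\ln\ln k+O(1))/R$ patterns per coupling. An explicit relation and a learning rule running in time polynomial in $N$ reach this value up to the bounded term, with every pattern stored.

## I. INTRODUCTION

A perceptron with $N$ real couplings and a sign response stores $2N$ random binary outputs [1,2]. Replica calculations indicate that non-monotonic input-output relations do better [3,4]. Bollé and Verbeiren [5] extended these calculations to biased and spatially correlated patterns. They found that a change of gain compensates for structure in the inputs, and concluded that the outputs set the performance.

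Three questions remain. How large can the capacity be made by choosing the relation? Through which quantity do the outputs determine it? And can the couplings be found, now that the problem is not convex?

Later work bears on each of them. An oscillating relation is predicted to have a capacity that grows without bound with its frequency [6]. For binary couplings, replica theory connects a non-monotonic perceptron with the rate-distortion limit, the couplings being found by exhaustive search [7]. The free energy of the Gaussian spherical perceptron at positive temperature is now given by a variational formula [8]. The field distributions reachable from Gaussian inputs by message passing and by Lipschitz algorithms are described by a stochastic control problem [9,10]. Rapid oscillations, however, are associated with computational hardness, as in the square-wave perceptron with binary couplings [11].

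We answer the three questions for relations with a large number $k$ of monotonic pieces. The gain is adjustable, the outputs are independent, and the inputs satisfy a concentration condition that covers the biases and correlations considered in [5]. The optimal capacity then obeys

$$\alpha_c\,R=\ln k+\ln\ln k+O(1),$$

where $R$ is the $\epsilon$-entropy of the outputs. The same formula holds for polynomial-time learning. Thus the stored information per coupling diverges with $k$, while at most a bounded part of it is lost by requiring an efficient rule. To our knowledge no earlier rule comes this close to the capacity of a non-monotonic perceptron.

Several ideas are borrowed. The upper bound is a counting argument in the spirit of [1,12]. The learning rule uses the control condition of [9,10], which descends from [13], and a random walk steered by semidefinite programs, as in [14]. We prove that this condition suffices for exact storage of non-Gaussian inputs. The main new step is the design of a relation that saturates the condition on essentially all length scales. Spreading the difficulty evenly over scales has precedents in superposition codes [15] and in the continuous random energy model [16].

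Section II states the theorem, proves the upper bound and analyses the learning rule. Section III constructs the relation and treats correlated and biased patterns. Section IV contains concluding remarks.

## II. CAPACITY ANALYSIS

The perceptron receives $p=\lfloor\alpha N\rfloor$ inputs $\xi^\mu\in\mathbb R^N$ with outputs $\zeta^\mu$. The couplings $J$ *store* the patterns if

$$|g(h^\mu)-\zeta^\mu|\le\epsilon\quad\text{for all }\mu,\qquad h^\mu=J\cdot\xi^\mu/\sqrt N .$$

The norm of $J$ is free. Equivalently, $J$ is spherical and the gain is tuned together with it. No stability margin is imposed. The relation $g:\mathbb R\to[-1,1]$ has *$k$ pieces* if $\mathbb R$ splits into at most $k$ intervals on each of which $g$ is monotonic.

The outputs are i.i.d. with law $\rho$ on $[-1,1]$, independent of the inputs. Brackets denote the average over $\rho$. We assume that $\epsilon>0$ or that $\rho$ has finite support, so that finitely many windows $[y-\epsilon,y+\epsilon]$, say $\mathcal N$, cover the support. The $\epsilon$-entropy is

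$$R=\min_Q\langle\ln(1/q(\zeta))\rangle,\qquad q(\zeta)=Q([\zeta-\epsilon,\zeta+\epsilon]),\tag{1}$$

where $Q$ runs over probability measures on $[-1,1]$. The minimum exists by lower semicontinuity and is at most $\ln\mathcal N$. We fix a minimizer. Varying it towards a point mass at $y$, and then summing over the covering, gives

$$\langle \mathbf 1\{|y-\zeta|\le\epsilon\}/q\rangle\le1\quad\text{for every }y,\qquad\langle1/q\rangle\le\mathcal N.\tag{2}$$

We call the inputs *regular* if they are i.i.d. and some linear map sends $\xi^\mu$ to a vector $x_\mu\in\mathbb R^n$, with $n/N\to1$, such that:

- (R1) $\mathbb Ex=0$, $\mathbb Exx^T=I$, and $\mathbb Ee^{w\cdot x}\le e^{C_0|w|^2}$ for all $w$, with $C_0$ fixed;
- (R2) $\operatorname{Var}(x^TAx)=o(n^2)$, uniformly over $\|A\|\le1$;
- (R3) $\mathbb P(|x|^2<n/2)=o(1/n)$.

The components of a pattern need not be independent. We write "whp" for "with probability tending to one as $N\to\infty$", all other parameters being fixed.

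**Theorem.** *Suppose $R>0$. There are constants $C$ and $k_0$, depending only on $\rho$ and $\epsilon$, such that the following holds for $k\ge k_0$.*

*(a) Let $\alpha R\ge\ln k+\ln\ln k+C$. For arbitrary inputs and any $g$ with $k$ pieces, whp no $J$ stores the patterns.*

*(b) There is a relation $g_k$ with $k$ pieces, depending only on $k,\rho,\epsilon$, with the following property. If the inputs are regular and $\alpha R\le\ln k+\ln\ln k-C$, a randomized algorithm running in time polynomial in $N$ finds whp a $J$ that stores all patterns.*

Running time refers to real arithmetic and Gaussian sampling, with the intervals on which $|g_k-\zeta^\mu|\le\epsilon$ available to the algorithm. The degree of the polynomial does not depend on $k$, but its coefficients do.

### A. Upper bound

*Proof of (a).* Fix the inputs. On each piece of $g$, the fields accepted for a given output form an interval. Shrink it by $t>0$ at its open ends and close it. Let $E_t$ be the event that storage is possible with these intervals. As $t\downarrow0$, $E_t$ increases to the storage event.

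On $E_t$, take a solution and record the piece containing each field. The corresponding constraints define a closed polyhedron. Its point of least norm is the least-norm solution of at most $N$ equations of the form "$h^\mu$ equals an endpoint". This point is determined by a set $S$ of at most $N$ patterns, their outputs, and one of $(2k)^{|S|}$ choices of endpoints. For fixed $S$ and fixed choices it is independent of the other outputs. Hence (2) gives, for $\alpha\ge1$,

$$\mathbb E\Big[\mathbf 1_{E_t}\prod_\mu\frac1{q(\zeta^\mu)}\Big]\le\sum_{j\le N}\binom pj(2k\mathcal N)^j\le(2ek\mathcal N\alpha)^N .$$

Let $t\downarrow0$. By the law of large numbers the product is whp $e^{N(\alpha R+o(1))}$. Storage therefore fails whp when $\alpha R>\ln(2ek\mathcal N\alpha)$, which implies (a). ∎

### B. Learning rule

Let $D_ty$ be the centred Gaussian measure of variance $t$, and let $Dy=D_1y$. For a bounded function $f\ge0$ define

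$$M_j=\int z^jf(y+\sqrt s\,z)\,Dz,\qquad P_sf(y)=M_0,$$

$$B_s[f](y)=s^2\,P_sf\,(\partial_y^2\ln P_sf)^2=\frac{(M_0M_2-M_1^2-M_0^2)^2}{M_0^3},\tag{3}$$

with $B_s[0]=0$.

**Proposition.** *For almost every $\zeta$, let $A_\zeta$ be a finite union of intervals, inside a fixed bounded set, on which $|g-\zeta|\le\epsilon$. Let $f_\zeta:\mathbb R\to[0,2]$ be jointly measurable, vanish outside $A_\zeta$, and satisfy $\pi_\zeta=\int f_\zeta Dy>0$ and $\int yf_\zeta Dy=0$. Put*

$$b(s)=\Big\langle\frac1{\pi_\zeta}\int B_s[f_\zeta](y)\,D_{1-s}y\Big\rangle .\tag{4}$$

*If the inputs are regular and $\alpha\sup_{0<s\le1}b(s)<1$, a polynomial-time algorithm stores all patterns whp.*

We need two facts about the space $V=\{(h^\mu)_\mu:J\in\mathbb R^N\}\subset\mathbb R^p$ of attainable fields. Let $X$ be the matrix with rows $x_\mu^T/\sqrt n$, so that its range lies in $V$. By (R1), $\|X\|\le C$ whp and $\mathbb E\|X\|^4\le C$ [17, Theorem 4.6.1]. In this subsection constants may depend on $\alpha$ and $C_0$.

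**Lemma 1.** *Fix $\eta>0$ and a finite set $\Sigma\subset(0,\infty)$. Whp, simultaneously for all $\sigma\in\Sigma^p$ with $\sum_\mu(\sigma_\mu-1)^2\le(1-\eta)N$, there is a matrix $\Gamma$ with*

$$0\preceq\Gamma\preceq\sqrt N\,I,\qquad\operatorname{range}\Gamma\subset V,\tag{5}$$

*and $\sum_\mu|\Gamma_{\mu\mu}-\sigma_\mu^2|=o(N)$, uniformly in $\sigma$.*

*Proof.* Fix a small $\iota>0$ and put $m=1+i\iota$. Given $\sigma$, define

$$d_\mu=\frac1{\sigma_\mu}-1,\qquad z=-\frac1m+\frac1n\sum_\mu\frac{d_\mu}{1+d_\mu m},\qquad H(d)=\frac1n\sum_\mu d_\mu x_\mu x_\mu^T,$$

and $G=(H(d)-z)^{-1}$. Since $d_\mu/(1+d_\mu)=1-\sigma_\mu$,

$$\operatorname{Im}z=\iota\Big[1-\frac1n\sum_\mu(1-\sigma_\mu)^2+O(\iota)\Big]\ge\eta\iota/4 .$$

The matrix $\Gamma=\iota^{-1}X(\operatorname{Im}G)X^T$ satisfies (5) when $\|X\|\le C$ and $N$ is large.

*The mean of the diagonal.* Let $G_\mu$ be the resolvent without pattern $\mu$. Put $w=\operatorname{tr}G/n$, $w_\mu=\operatorname{tr}G_\mu/n$ and $\hat w_\mu=x_\mu^TG_\mu x_\mu/n$. Then $w-w_\mu=O(1/n)$. By (R2), $\hat w_\mu-w_\mu\to0$ in $L^2$, uniformly given the other patterns. The resolvent identity gives $\operatorname{Im}w\ge\operatorname{Im}z\,|w|^2$, so $|1+dw|$ is bounded below for bounded real $d$. The same holds for $w_\mu$.

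The rank-one update formula now gives

$$\frac{x_\mu^TGx_\mu}n=\frac{\hat w_\mu}{1+d_\mu\hat w_\mu}=\frac w{1+d_\mu w}+o(1)$$

in $L^1$. Uniform integrability follows from the bound $|x_\mu|^2/(n\operatorname{Im}z)$. Taking the trace of $(H-z)G=I$ yields

$$1+zw=\frac1n\sum_\mu\frac{d_\mu w}{1+d_\mu w}+o(1).$$

Without the error term this is the Marchenko–Pastur equation, which has exactly one solution in the upper half-plane [18]. By the choice of $z$, that solution is $m$. Limit points of $w$ are nonzero by the equation, and hence lie in the upper half-plane. Compactness gives $w\to m$ in probability, uniformly in $\sigma$. Therefore

$$\mathbb E\Gamma_{\mu\mu}=|1+d_\mu m|^{-2}+o(1)=\sigma_\mu^2+O(\iota)+o(1).\tag{6}$$

*Uniformity.* Keeping $z$ fixed, let $\Phi(d')=n^{-1}\sum_i\arg(\lambda_i-z)$, where the $\lambda_i$ are the eigenvalues of $H(d')$ and $d'$ has bounded entries. Adding pattern $\mu$ changes $n\Phi$ by $\arg(1+d'_\mu\hat w_\mu)$, with $\hat w_\mu$ computed at $d'$. This change is at most $\pi$ in modulus. By the estimates above, its variance given the other patterns is uniformly $o(1)$.

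Reveal the patterns one at a time. The martingale increments of $n\Phi$ are bounded by $2\pi$ and have conditional variance $o(1)$. Thus $\mathbb Ee^{an(\Phi-\mathbb E\Phi)}\le e^{o(n)}$ for every fixed real $a$, and deviations of any fixed size are superexponentially unlikely.

Fix $t>0$. A union bound shows that whp $|\Phi-\mathbb E\Phi|\le t^2$ at both $d$ and $d+te$, for all $\sigma$ and all $e\in\{\pm1\}^p$. The derivatives in the direction $e$ satisfy

$$\partial_e\Phi(d)=\frac\iota n\sum_\mu e_\mu\Gamma_{\mu\mu},\qquad|\partial_e^2\Phi|\le\frac{\|X\|^4}{(\operatorname{Im}z)^2}.$$

Taylor's formula for $\Phi$ and $\mathbb E\Phi$, maximized over $e$, gives $\sum_\mu|\Gamma_{\mu\mu}-\mathbb E\Gamma_{\mu\mu}|\le C_\iota tN$. Combine this with (6), and let $N\to\infty$, $t\to0$ and $\iota\to0$, in that order. ∎

The second fact is a standard property of Kashin type.

**Lemma 2.** *There is $c\in(0,1)$ such that whp $\sum_{\mu\notin S}|u_\mu|\ge c\sqrt p\,|u|$ for all $u\perp V$ and all sets $S$ with $|S|\le cp$.*

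*Proof.* For a fixed unit vector $u$, the off-diagonal part of $|X^Tu|^2$ is $(2/n)\sum_\nu u_\nu x_\nu\cdot y_\nu$, where $y_\nu=\sum_{\mu<\nu}u_\mu x_\mu$. On the event $\|X\|\le C$ we have $|y_\nu|\le C\sqrt n$. Replace $y_\nu$ by zero when this bound fails. By (R1), the resulting martingale exceeds $1/8$ in modulus with probability at most $2e^{-c'n}$.

Take a union bound over $1/4$-nets of the unit vectors with support of size at most $c_1p$, where $c_1$ is small. Together with (R3), this gives whp $|X^Tu|\ge|u|/2$ for all vectors with such a support.

Now let $u\perp V$ be a unit vector and $|S|\le c_1p/3$. Enlarge $S$ to $S'$ by adding the $\lceil c_1p/3\rceil$ largest coordinates of $u$. Since $X^Tu=0$, we have $|u_{S'}|/2\le C|u_{S'^c}|$, so $|u_{S'^c}|\ge c_2>0$. Entries outside $S'$ are at most $(c_1p/3)^{-1/2}$ in modulus. Their absolute values therefore sum to at least $c_2^2(c_1p/3)^{1/2}$. ∎

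*Proof of the Proposition.*

*Step 1: one pattern.* Given $\zeta$, let $Y_t$, $0\le t\le1$, be Brownian motion reweighted by $f_\zeta(Y_1)/\pi_\zeta$. Write $s=1-t$. This Doob transform has marginal law $\pi_\zeta^{-1}P_sf_\zeta\,D_ty$. It is the strong solution of $dY=\partial_y\ln P_sf_\zeta(Y)\,dt+dW$, with $W$ a Brownian motion independent of $\zeta$.

The conditional mean of $Y_1$ at time $t$ is $Y_t+s\,\partial_y\ln P_sf_\zeta(Y_t)$, and it vanishes at $t=0$. Itô's formula gives

$$Y_1=\int_0^1\sigma_t\,dW_t,\qquad\sigma_t=1+s\,\partial_y^2\ln P_sf_\zeta(Y_t),\qquad\mathbb E(\sigma_t-1)^2=b(s).$$

Here $\sigma_t>0$, since it is the conditional variance of $Y_1$ divided by $s$.

Almost surely $Y_1$ lies in the interior of $A_\zeta$. With $c$ from Lemma 2, choose $\Delta>0$ such that $[Y_1-3\Delta,Y_1+3\Delta]\not\subset A_\zeta$ has probability less than $c/3$. Put $e=c\Delta/3$.

Cut $[0,1]$ into $n_*$ equal dyadic intervals, with Brownian increments $W_1,\dots,W_{n_*}$. Average $\sigma$ over the $j$th interval and condition on $\zeta,W_1,\dots,W_{j-1}$. These projections converge to $\sigma$ in $L^2$ as $n_*\to\infty$, and by Jensen's inequality they obey the same bound on $\mathbb E(\sigma-1)^2$. Approximate them by positive step functions $\sigma_j(\zeta,W_1,\dots,W_{j-1})$, each defined by finitely many rational boxes. For some $\eta>0$ we obtain

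$$\alpha\,\mathbb E(\sigma_j-1)^2\le1-2\eta,\qquad\mathbb E(\tilde Y-Y_1)^2<e^2,\qquad\tilde Y=\sum_j\sigma_jW_j .\tag{7}$$

These finitely many data do not depend on $N$.

*Step 2: all patterns.* Start from $h=0$. For $j=1,\dots,n_*$ do the following.

1. Put $\sigma_\mu=\sigma_j(\zeta^\mu,W_1^\mu,\dots,W_{j-1}^\mu)$.
2. Minimize $\sum_\mu|\Gamma_{\mu\mu}-\sigma_\mu^2|$ subject to (5), to within an additive error of one. This is a semidefinite program.
3. Add to $h$ a centred Gaussian vector $\delta h$ with covariance $\Gamma/n_*$.
4. Put $W_j^\mu=\delta h^\mu/\sqrt{\Gamma_{\mu\mu}}$. If $\Gamma_{\mu\mu}=0$, use a fresh Gaussian of variance $1/n_*$.

The vector $h$ stays in $V$. For each $\mu$, the sequence $(\zeta^\mu,W_1^\mu,W_2^\mu,\dots)$ has exactly the law of Step 1.

We claim that empirical averages of integrable functions of $(\zeta^\mu,W_1^\mu,\dots,W_j^\mu)$ converge in probability to their means. Suppose this holds for $j-1$. By (7) and Lemma 1, the program at step $j$ has value $o(N)$ whp. Then all but $o(N)$ diagonal entries of $\Gamma$ are bounded below, while

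$$\sum_{\mu,\nu}\Gamma_{\mu\nu}^2\le\sqrt N\operatorname{tr}\Gamma=O(N^{3/2}).$$

For a uniformly chosen pair $\mu\ne\nu$, the conditional correlation of $W_j^\mu$ and $W_j^\nu$ therefore tends to zero in probability. The same holds at the earlier steps. Hence the joint law of the two sequences approaches the product law in total variation, on average over pairs. Chebyshev's inequality and truncation prove the claim for $j$.

The value of each program is always $O(N)$, and $(\sqrt{\Gamma_{\mu\mu}}-\sigma_\mu)^2\le|\Gamma_{\mu\mu}-\sigma_\mu^2|$. Orthogonality of martingale increments gives $\mathbb E\sum_\mu(h^\mu-\tilde Y^\mu)^2=o(N)$.

*Step 3: exact storage.* Let $S$ be the set of $\mu$ for which $[h^\mu-\Delta,h^\mu+\Delta]\not\subset A_{\zeta^\mu}$. By (7), $[\tilde Y-2\Delta,\tilde Y+2\Delta]\not\subset A_\zeta$ has probability less than $2c/3$. Steps 1 and 2 thus give, whp,

$$|S|\le cp,\qquad\sum_\mu\operatorname{dist}(h^\mu,A_{\zeta^\mu})^2\le2e^2p .$$

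For $\mu\in S$, choose $r_\mu$ with $h^\mu+r_\mu\in A_{\zeta^\mu}$ and $|r_\mu|\le\operatorname{dist}(h^\mu,A_{\zeta^\mu})+e$. Then $|r|\le3e\sqrt p=c\Delta\sqrt p$.

We seek a correction in $V$ that equals $r$ on $S$ and has entries of modulus at most $\Delta$ elsewhere. If there were none, separation would give $u\perp V$ with

$$\sum_{\mu\in S}u_\mu r_\mu>\Delta\sum_{\mu\notin S}|u_\mu| .$$

This contradicts Lemma 2 and the Cauchy–Schwarz inequality. A linear program finds the correction. All corrected fields are accepted, and $J$ is recovered from a linear system. ∎

## III. RESULTS

### A. An optimal input-output relation

We prove (b) by constructing, for every large integer $\alpha$, a relation with $O(e^{\alpha R}/\alpha)$ pieces and $\alpha\sup b<1$.

The idea is as follows. A region where $g$ oscillates with frequency $e^u$ contributes to $b(s)$ mainly near $s=e^{-2u}$. Lemma 4 shows that its total contribution, integrated over $\ln(1/\sqrt s)$, is $R$ times its Gaussian weight. Spreading $u$ uniformly over a range of length $\alpha R$ therefore makes $b$ flat at the level $1/\alpha$. At the lowest frequencies there is no room for many periods, so there we use a weak modulation of the local output distribution instead. This modulation is what recovers the term $\ln\ln k$.

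From now on constants depend only on $\rho$ and $\epsilon$.

**Lemma 3.** *For functions with values in $[0,2]$, $B$ is bounded. Two values of $B$ differ by at most $C(\sum_{j=0}^2|M_j-\tilde M_j|)^{1/10}$, where $M_j$ and $\tilde M_j$ are the corresponding moments.*

*Proof.* We have $B=M_0(\sigma-1)^2$ with $0\le\sigma\le M_2/M_0$. The Cauchy–Schwarz inequality gives $B\le M_0+M_4\le C\sqrt{M_0}$.

Let $d\le1$ be the sum of the differences. If both zeroth moments exceed $d^{1/5}$, use the gradient bound $CM_0^{-4}$ that follows from (3). Otherwise both are at most $2d^{1/5}$, and both values of $B$ are $O(d^{1/10})$. ∎

To define the modulation, take $\phi=\mathbf 1_{(-\infty,y]}-Q((-\infty,y])$ and put $Q_\theta=(1+\theta\phi)Q$ for $|\theta|\le1/2$. The window around $\zeta$ has $Q_\theta$-mass $q(\zeta)(1+a(\zeta)\theta)$, where $|a|\le1$.

We choose a rational $y$ for which $v=\langle a^2\rangle>0$. One exists. Otherwise conditioning $Q$ on almost any window would leave it unchanged, forcing $q=1$ and $R=0$.

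Let $\chi_x$ be the $1$-periodic indicator of $[0,x)$, and define

$$\Pi(x,t)=\int_0^1B_t[\chi_x]\,dy,\qquad\beta_\theta(t)=\Big\langle\frac{\Pi(q(1+a\theta),t)}q\Big\rangle,\qquad K(t)=\frac1R\int_t^\infty\beta_0(t')\frac{dt'}{2t'} .$$

**Lemma 4.** *The following hold.*

*(i) $r(\theta):=\int_0^\infty\beta_\theta(t)\,dt/2t=R+c'\theta-v\theta^2/2+O(|\theta|^3)$ for a constant $c'$.*

*(ii) $\beta_\theta(t)\le C\min(\sqrt t,e^{-t})$, and $|\beta_\theta(t)-\beta_{\theta'}(t')|\le C(|\theta-\theta'|+|\ln(t/t')|)^{1/10}$.*

*(iii) There is $c_0\in(0,1)$ such that $K(t)\le(1+c_0t)e^{-c_0t}$ for all $t$.*

*Proof.* (i) Consider the density $\varrho=P_t\chi_x/x$ on the unit circle, with Fisher information $I(t)=\int\varrho'^2/\varrho$. Integration by parts in the heat equation gives

$$\frac d{dt}\int\varrho\ln\varrho=-\frac I2,\qquad I'=-\int\varrho\,((\ln\varrho)'')^2 .$$

Thus $\Pi=-xt^2I'$. Since $I$ is decreasing and integrable, $tI\to0$ at both ends. Therefore $\int\Pi\,dt/2t=x\ln(1/x)$, and

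$$r(\theta)=-\langle(1+a\theta)\ln[q(1+a\theta)]\rangle .$$

Expanding in $\theta$ proves (i).

(ii) At distance $d$ from the jumps of $\chi_x$, comparison with a constant function in Lemma 3 gives $B_t\le Ce^{-d^2/40t}$. Hence $\Pi\le C\sqrt t$, and (2) controls the average. For $t\ge1$, the Fourier series of $\varrho$ gives $\Pi\le Cxe^{-t}$.

The moments have bounded derivatives in $\ln t$, and are Lipschitz in $x$ as elements of $L^1[0,1]$. Lemma 3, Jensen's inequality and (2) give the continuity bound.

(iii) Since $I=-\int\varrho(\ln\varrho)''$, we have $\Pi\ge xt^2I^2$. Moreover,

$$I\ge\Big|\int\varrho'e^{2\pi iy}dy\Big|^2=4\pi^2e^{-4\pi^2t}\Big(\frac{\sin\pi x}{\pi x}\Big)^2 .$$

Because $q<1$ with positive probability, $\beta_0(t)\ge ct^2$ for $t\le1$. Hence $1-K(t)\ge c\min(t,1)^2$.

By (ii), $K(t)\le e^{-t/2}$ beyond some fixed $t_1$. For $t\le t_1$, use $1-(1+x)e^{-x}\le x^2/2$ with $x=c_0t$ and $c_0$ small. ∎

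**Construction.** Put

$$\lambda=\ln\alpha,\quad\eta=1/\lambda,\quad\delta=\alpha^{-40},\quad\tau=\lambda^2/\sqrt\alpha,\quad T=\lceil\lambda\rceil,\quad\nu=1/\sqrt{2\pi},$$

$$u_0=4\ln(1/\delta),\qquad u_2=12\ln(1/\delta),\qquad L=\alpha R+C_* .$$

The constant $C_*$ is fixed at the end. Error constants do not depend on it once $\alpha$ is large. The symbol $o(\cdot)$ now refers to $\alpha\to\infty$, uniformly in $s$.

*Local frequency.* On a short interval $Z=[0,y_1)$, set

$$u(y)=u_0+\frac{\nu\alpha R}{1-\eta}\,y .$$

Here $y_1$ is the least multiple of $\delta$ at which this expression reaches $10\ln(1/\delta)$, and $u_1$ is its value there. Then $y_1=O(\lambda/\alpha)$ and $u_1=10\ln(1/\delta)+O(\alpha\delta)$.

Cut $\Lambda=[-T,T)\setminus Z$ into *cells* of length $\delta^6$. Let $w(u)=1-\eta$ for $u\le u_2$ and $w(u)=1$ for $u>u_2$, and put

$$\ell(y)=\int_{u_1}^{L-|y|}w(u)\,du=\alpha R-u_1+C_*-|y|+O(1).\tag{8}$$

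Across the cell with left end $y_c$, let $u(y)$ increase from $u_1$ to $L-|y_c|$ according to $dy/du=\delta^6w(u)/\ell(y_c)$.

*Modulation.* Let $\Omega=\sqrt{c_0}\,e^{u_0}$ and $\psi(\omega)=\int_{10}^\omega d\omega'/\ln\omega'$. Put $\chi(\omega)=(1-10/\omega)(1-\omega/\Omega)$ on $[10,\Omega]$, and $\chi=0$ elsewhere. Define

$$F(y)=\kappa\int\chi(\omega)\,\omega^{-1/2}\cos(\omega y-\psi(\omega))\,d\omega,\qquad\frac{\pi\nu v\kappa^2}2=\frac{1-\eta}\alpha .$$

Set $\theta=(F-c_1-c_2y)\mathbf 1_\Lambda$, with $c_1,c_2$ chosen so that

$$\int\theta\,Dy=\int y\,\theta\,Dy=0.\tag{9}$$

*The relation.* Cut $Z$ into *blocks* of length $\delta$, and $\Lambda$ into blocks of length $\delta^7$. Cut a block with left end $y_b$ and length $l$ into $\lceil le^{u(y_b)}\rceil$ equal *periods*. On each period let $g$ be the quantile function of $Q_{\theta(y_b)}$, rescaled to that period. Outside $[-T,T)$ let $g$ be constant.

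The relation is nondecreasing on each period. Every block contains at least $\delta^{-3}$ periods, so the number of pieces is at most

$$2+2\int_{-T}^Te^{u(y)}dy\le\frac C\alpha\int e^{L-|y|}dy=O(e^L/\alpha).\tag{10}$$

We first estimate the contribution of the modulation to $b$, which will turn out to be

$$I_0(s)=v\int(s\,\partial_y^2P_s\theta)^2\,D_{1-s}y .$$

**Lemma 5.** *The following hold.*

*(i) $|\theta|\le C\tau$, and $|\theta'|\le C\delta^{-4}$ inside $\Lambda$.*

*(ii) $\frac v2\int\theta^2Dy\ge(u_0-C)/\alpha$.*

*(iii) $\alpha I_0(s)\le1-\eta+o(\eta)$ for all $s$. If $\sqrt s<\delta^3$, then $\alpha I_0(s)\le(1-\eta)[1-K(se^{2u_0})]+o(\eta)$.*

*Proof.* (i) On a dyadic frequency range $[W,2W]$, the second derivative of the phase has modulus at least $c/(W\ln^2W)$. The amplitude and its total variation are $O(W^{-1/2})$. Van der Corput's second-derivative lemma [19, Chapter VIII] bounds the integral over this range by $C\ln W$. Summing over ranges gives $|F|\le C\tau$, and Bernstein's inequality gives $|F'|\le C\Omega\tau$.

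Gaussian damping of the frequencies gives $\int y^jF\,Dy=O(\kappa)$ for $j=0,1$. The complement of $\Lambda$ has Gaussian measure $O(\lambda/\alpha)$. Hence $c_1,c_2=O(\alpha^{-1/2})$, and (i) follows.

(ii) Plancherel's theorem gives

$$\int F^2dy=\pi\kappa^2(u_0+O(1)),\qquad\int y^2F^2dy\le C\kappa^2\int_{10}^\infty\Big(\frac1{\omega^3}+\frac1{\omega\ln^2\omega}\Big)d\omega=O(\kappa^2).$$

The Gaussian density is at least $\nu(1-y^2/2)$, and $\eta u_0=O(1)$. This proves (ii) for $F$. Restricting to $\Lambda$ and projecting out the affine part changes $\int F^2Dy$ by $O(1/\alpha)$.

(iii) Write $\theta=F-c_1-c_2y-E$, where $E$ is supported outside $\Lambda$. Then $\int E^2Dy=O(\lambda^5/\alpha^2)$. Since $s\,\partial_y^2P_sE=\int(z^2-1)E(y+\sqrt sz)Dz$, we have

$$\int(s\,\partial_y^2P_sE)^2D_{1-s}y\le2\int E^2Dy .$$

It therefore suffices to prove (iii) with $F$ in place of $\theta$.

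For $s\ge1/2$,

$$|s\,\partial_y^2P_sF|\le\kappa\int_{10}^\infty\omega^{3/2}e^{-\omega^2/4}d\omega\le\kappa/2 .$$

This suffices because $\alpha v\kappa^2<2$.

For $s\le1/2$, bound the Gaussian density by $\nu(1-s)^{-1/2}$ and apply Plancherel's theorem:

$$\alpha v\int(s\,\partial_y^2P_sF)^2D_{1-s}y\le\frac{1-\eta}{\sqrt{1-s}}\int_0^\infty\chi\big(\sqrt{x/s}\big)^2\,xe^{-x}dx .$$

On $x\le4$ we have $\chi^2\le(1-5\sqrt s)_+$, and this range carries more than half the weight $xe^{-x}dx$. The last integral is thus at most $1-s$, which gives the first claim.

The integrand also vanishes for $x>s\Omega^2=c_0t$, where $t=se^{2u_0}$. The integral is therefore at most $1-(1+c_0t)e^{-c_0t}$. Lemma 4(iii) gives the second claim. ∎

Let $A_\zeta$ be the set of accepted fields in $[-T,T)$. In each period it is an interval of relative length $q(1+a\theta(y_b))$. Periods have length at most $\delta^4$, and $\theta$ varies by $O(\delta^3)$ on a block. Hence, uniformly in $\zeta$,

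$$\int_{A_\zeta}y^jDy=q\Big[\int y^j(1+a\theta)Dy+O(\delta)\Big],\qquad j=0,1,2 .$$

By (9), there is $c_\zeta=O(\delta)$ such that $f_\zeta=(1+c_\zeta y)\mathbf 1_{A_\zeta}$ satisfies $\int yf_\zeta Dy=0$. Also $\pi_\zeta=q(1+O(\delta))$. Define $b$ by (4), and put

$$I_Z(s)=\frac{1-\eta}{\alpha R}\int_{u_0}^{u_1}\beta_0(se^{2u})\,du,\qquad I_\Lambda(s)=\int_\Lambda\frac{Dy}{\ell(y)}\int_{u_1}^\infty w(u)\,\beta_{\theta(y)}(se^{2u})\,du .$$

**Lemma 6.** *Uniformly in $s$,*

$$b(s)\le\begin{cases}I_0+O(\tau^3),&\delta^3\le\sqrt s,\\ I_0+I_Z+O(\tau^3),&\delta^9\le\sqrt s<\delta^3,\\ I_Z+I_\Lambda+O(\alpha^{-3}),&\sqrt s<\delta^9.\end{cases}$$

*Proof.* By Lemma 3, Jensen's inequality and (2), changing the moments by an average amount $O(\alpha\delta)$ changes $b$ by $O(\alpha^{-3})$. So does discarding a set of $y$ of measure $O(\alpha\delta)$. In particular,

$$b(s)=\Big\langle\frac1q\int B_s[\mathbf 1_{A_\zeta}]\,D_{1-s}y\Big\rangle+O(\alpha^{-3}).$$

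Contributions to the moments from distances beyond $\lambda\sqrt s$ are $O(e^{-\lambda^2/4})$. The same bound holds, on average, for contributions from outside $[-T,T)$. Both are negligible. We now use two local approximations.

*Periods short compared with $\sqrt s$.* Suppose the relevant periods are at most $\delta\sqrt s$. This holds everywhere if $\sqrt s\ge\delta^3$. If $\delta^9\le\sqrt s<\delta^3$, it holds at distance more than $\lambda\sqrt s$ from $Z$, and the remaining points outside $Z$ can be discarded.

The function $\mathbf 1_{A_\zeta}-q(1+a\theta(y_b))$ integrates to zero on every period. The kernels defining $M_j$ have total variation $O(1/\sqrt s)$. The moments of $\mathbf 1_{A_\zeta}$ and $q(1+a\theta)$ therefore differ by $O(\delta)$. Since $B$ is homogeneous of degree one, (3) and $|\theta|\le C\tau$ give

$$q^{-1}B_s[q(1+a\theta)]=a^2(s\,\partial_y^2P_s\theta)^2+O(\tau^3).$$

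These regions contribute at most $I_0+O(\tau^3)$.

*Blocks long compared with $\sqrt s$.* Suppose a block has length at least $\delta^{-2}\sqrt s$. This holds in $Z$ if $\sqrt s<\delta^3$, and in $\Lambda$ if $\sqrt s<\delta^9$. Outside a fraction $O(\lambda\delta^2)$ of the block, we may replace $A_\zeta$ by its periodic extension from that block.

On the block, $D_{1-s}y$ and $Dy$ have densities equal to a common constant up to a relative error $O(\lambda\delta)$. The function $u$ varies by $O(\alpha\delta)$ there. By Lemma 4(ii), such blocks contribute $\int\beta_{\theta(y)}(se^{2u(y)})Dy$, up to a total error $O(\alpha^{-3})$.

On $Z$ we have $\theta=0$ and the density is at most $\nu$. Changing variables from $y$ to $u$ bounds the contribution by $I_Z$. On each cell of $\Lambda$, $\theta$ is constant up to $O(\delta^2)$, and so are the density and $\ell$ in relative terms. The same change of variables bounds the contribution by $I_\Lambda+O(\alpha^{-3})$. ∎

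*Proof of (b).* Note that $\alpha\tau^3=o(\eta)$ and $\alpha I_Z\le(1-\eta)K(se^{2u_0})$. We distinguish three ranges.

*The range $\sqrt s\ge\delta^9$.* Lemmas 5 and 6 give $\alpha b(s)\le1-\eta+o(\eta)$.

*The range $\delta^{11}\le\sqrt s<\delta^9$.* The part of $I_\Lambda$ with $u>u_2$ is negligible by Lemma 4(ii), since there $se^{2u}\ge\delta^{-2}$. On $[u_1,u_2]$ we have $w=1-\eta$, and replacing $\theta$ by zero costs $O(\lambda\tau^{1/10}/\alpha)=o(\eta/\alpha)$. Also $1/\ell(y)=(1+O(\lambda/\alpha))/(\alpha R)$. Hence

$$\alpha(I_Z+I_\Lambda)\le\frac{1-\eta}R\int_{u_0}^\infty\beta_0(se^{2u})\,du+o(\eta)\le1-\eta+o(\eta).$$

*The range $\sqrt s<\delta^{11}$.* Here $se^{2u_1}=O(\delta^2)$, so $I_Z=O(\delta)$ by Lemma 4(ii). The inner integral in $I_\Lambda$ is at most $r(\theta(y))$. Using $1/\ell(y)\le(1+C|y|/\alpha)/\ell(0)$, Lemma 4(i) and (9), we find

$$\ell(0)\,I_\Lambda\le R\int_\Lambda Dy-\frac v2\int\theta^2Dy+O(1/\alpha).$$

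The definition of $Z$ gives $R\int_\Lambda Dy=R-(u_1-u_0)/\alpha+O(1/\alpha)$. Lemma 5(ii) subtracts a further $(u_0-C)/\alpha$. With (8),

$$\alpha b(s)\le\frac{\alpha R-u_1+O(1)}{\alpha R-u_1+C_*+O(1)}+O(\alpha^{-2}).$$

For a sufficiently large constant $C_*$, this is at most $1-1/\alpha$.

Thus $\alpha\sup b<1$, and the Proposition applies at this load and at every smaller one. By (10), the relation has at most $C_1e^{\alpha R}/\alpha$ pieces. Given a large $k$, take the largest integer $\alpha$ for which this bound is at most $k$. Then

$$\alpha R\ge\ln k+\ln\alpha-O(1)\ge\ln k+\ln\ln k-O(1).\qquad∎$$

### B. Correlated patterns

Let $\alpha_c(k)$ be the supremum of the loads that some relation with $k$ pieces stores whp. Let $\alpha_{\rm poly}(k)$ be the same supremum with polynomial-time learning required. For every regular input law, the Theorem gives

$$\ln k+\ln\ln k-C\le R\,\alpha_{\rm poly}(k)\le R\,\alpha_c(k)\le\ln k+\ln\ln k+C.\tag{11}$$

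Neither $C$ nor the relation $g_k$ depends on the input law. The following criterion covers the usual models.

**Lemma 7.** *Let the patterns be independent copies of $\xi=\bar\xi+Aw$, where $\bar\xi$ is any fixed vector and $A$ is any invertible matrix. Suppose $w$ is standard Gaussian, or its components are uniformly bounded martingale differences of conditional variance one. Then the inputs are regular.*

*Proof.* Let $O$ be an $(N-1)\times N$ matrix with orthonormal rows that annihilates $A^{-1}\bar\xi$. Put $x=OA^{-1}\xi=Ow$. Condition (R1) is immediate for Gaussians, and otherwise follows from Hoeffding's lemma.

For symmetric $M$,

$$w^TMw-\operatorname{tr}M=\sum_i\Big[M_{ii}(w_i^2-1)+2w_i\sum_{j<i}M_{ij}w_j\Big]$$

is a martingale with variance $O(\operatorname{tr}M^2)$. This proves (R2).

Finally, $|x|^2=|w|^2-(e\cdot w)^2$ for a fixed unit vector $e$. The first term is within $N/8$ of $N$, and the second is at most $N/8$, except with exponentially small probability. This proves (R3). ∎

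In particular, (11) holds for Gaussian inputs with any mean and any nonsingular covariance.

It also holds for binary inputs with the correlations $C_{ij}=S^{|i-j|}$, $0\le S<1$, of [5], realized as a stationary $\pm1$ Markov chain. For these, take $w_1=\xi_1$ and

$$w_j=\frac{\xi_j-S\xi_{j-1}}{\sqrt{1-S^2}},\qquad j\ge2 .$$

### C. Biased patterns

Independent $\pm1$ components with a fixed bias $|m_i|<1$ are covered by Lemma 7, with $w_j=(\xi_j-m_i)/\sqrt{1-m_i^2}$. Input bias can therefore affect only the bounded term in (11).

Output bias changes the leading term. For $\pm1$ outputs with bias $|m_o|<1$ and tolerance $\epsilon<1$, the two windows in (1) are disjoint. Then $R$ is the binary entropy, and

$$\alpha_c(k)=\frac{\ln k+\ln\ln k+O(1)}{-\frac{1+m_o}2\ln\frac{1+m_o}2-\frac{1-m_o}2\ln\frac{1-m_o}2},$$

with a constant depending on $m_o$. Of two fixed biases, the one of larger modulus has the larger capacity once $k$ is large. This agrees with the trend reported in [5].

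For graded outputs uniform on $[-1,1]$, with $1/\epsilon\ge2$ an integer, one has $R=\ln(1/\epsilon)$. Indeed, $\langle q\rangle\le\epsilon$ gives the lower bound by Jensen's inequality, and $1/\epsilon$ equally spaced levels attain it. The capacity is then $(\ln k+\ln\ln k+O(1))/\ln(1/\epsilon)$.

## IV. CONCLUSIONS

For independent outputs, regular inputs and adjustable gain, we have determined the best capacity of a perceptron with $k$ monotonic pieces, up to an additive constant as $k\to\infty$. To this accuracy the pattern statistics enter through a single number, the $\epsilon$-entropy of the outputs. This gives a rigorous and quantitative form to the conclusion of [5] for the optimal relation. To the same accuracy, the capacity is reached by polynomial-time learning.

The result concerns a designed relation and does not give the capacity of a prescribed one, such as the reversed wedge. The constants are not practical, and no robustness to input noise is claimed. Whether $\alpha_c(k)-\alpha_{\rm poly}(k)$, shown here to be bounded, tends to zero remains open.

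## References

[1] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[2] E. Gardner, J. Phys. A **21**, 257 (1988).

[3] G. Boffetta, R. Monasson and R. Zecchina, J. Phys. A **26**, L507 (1993).

[4] D. Bollé and R. Erichsen Jr., J. Phys. A **29**, 2299 (1996).

[5] D. Bollé and T. Verbeiren, *Correlated patterns in non-monotonic graded-response perceptrons*, arXiv:cond-mat/9907392.

[6] F. Benatti, M. Gharahi, G. Gramegna, S. Mancini and V. Parisi, *Pseudo quantum advantages in perceptron storage capacity*, arXiv:2511.01028.

[7] T. Hosaka, Y. Kabashima and H. Nishimori, *Statistical mechanics of lossy data compression using a non-monotonic perceptron*, arXiv:cond-mat/0207356.

[8] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026), github.com/openai/math.

[9] A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, arXiv:2406.02970.

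[10] B. Huang, M. Sellke and N. Sun, *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416.

[11] M. Benedetti et al., *Overlap gap and computational thresholds in the square wave perceptron*, arXiv:2506.05197.

[12] G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).

[13] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).

[14] N. Bansal, *Constructive algorithms for discrepancy minimization*, in Proc. 51st IEEE FOCS (2010), p. 3.

[15] A. Joseph and A. R. Barron, IEEE Trans. Inf. Theory **60**, 919 (2014).

[16] L. Addario-Berry and P. Maillard, Math. Stat. Learn. **2**, 77 (2019).

[17] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[18] J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995).

[19] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993).
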